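\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hspace*{\fill}\rule{1ex}{1ex}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Epa}{E_{\mathrm{pa}}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\newcommand{\ch}{\mathrm{ch}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\allowdisplaybreaks

\title{A Leakage Converse Below the Critical Rate for Secure Multiplex Coding with Many Short Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider secure multiplex coding with messages over a fixed alphabet, whose number is proportional to the code length. For symmetric channels on which the legitimate receiver is sufficiently better than the eavesdropper, we prove that the leakage exponent of Matsumoto and Hayashi is optimal among all codes on an explicit range of rates. The range extends below the critical rate whenever that rate is positive and smaller than the total rate. On a second range, which contains the first, no code exceeds this exponent without falling short of it for smaller collections of messages. Examples show that neither the large number of messages nor the restriction on the rate can be dropped.
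\end{abstract}
\begin{IEEEkeywords}
broadcast channel with confidential messages, critical rate, leakage exponent, privacy amplification
\end{IEEEkeywords}

\section{Introduction}\label{sec1}
A wiretap code uses channel noise to protect a message against an eavesdropper of unlimited computing power. In the models of Wyner \cite{wyner} and of Csisz\'ar and K\"orner \cite{ck}, Alice hides her message to Bob from Eve by mixing it with dummy randomness, which occupies part of Bob's capacity. Secure multiplex coding \cite{kyo} sends independent messages $S_1,\ldots,S_T$ that mask one another instead. Matsumoto and Hayashi \cite{mh} added a common message and determined the capacity region for all collections $S_\I=(S_i:i\in\I)$. They also gave an exponent with which the leakage of a collection of rate $r$ decreases; see also \cite{hayashi,hm}. When the underlying channel code has rate $C$, it is
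\begin{equation}
\Epa(r)=\max_{0\le\rho\le1}\,[\rho(C-r)-\psi(\rho)],\label{eq:epa}
\end{equation}
where $\psi$ is the cumulant generating function of Eve's information density. Below the \emph{critical rate} $\Rcr=C-\psi'(1)$ the maximum is attained at $\rho=1$, and the graph of $\Epa$ is a straight segment.

The capacity region cannot be improved, but the segment looks like an artifact of two-universal hashing, which controls only second moments. Three kinds of results bear on it. (1) Bastani Parizi, Telatar and Merhav \cite{ptm} proved that the exponent is exact for the average over the i.i.d.\ ensemble, and Regula and Cheng \cite{rc} gave sharp bounds for universal hashing in trace distance. Such results do not constrain the best code. (2) Converses for privacy amplification that hold for all hash functions \cite{ht,lyh} meet the exponent above the critical rate, and \cite{lyh} shows that it is not tight in general at lower rates. (3) With a few long messages, some channels admit zero leakage along the entire segment (Section \ref{sec5}).

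In this paper we show that the segment is a real limit when the messages are many and short. We fix the alphabet size $q$ of one message and let $T$ grow linearly with the code length. The case $q=2$ describes a code that must protect any selection of the transmitted bits. The main result, Theorem \ref{th:main}, concerns two symmetric channels such that Eve's remains a degraded version of Bob's after exponential tilting. For $q=2$ and total rate $R$ it implies the following.
\begin{itemize}
\item One code attains $\Epa$ for all $2^T$ collections.
\item If $r\ge0.03R$ and $\Rcr-r\le0.035(R-r)$, no code exceeds $\Epa(r)$.
\item If $r\ge0.235R$ and $\Rcr-r\le0.134(R-r)$, a code that exceeds $\Epa(r)$ falls below $\Epa$ at a smaller rate.
\end{itemize}
As $\Rcr/R\to0$, the unconditional converse covers all but a vanishing fraction of the segment. The encoder may be nonlinear and stochastic. To our knowledge, no earlier converse for all wiretap or multiplex codes meets the segment. For general channels with a common message we prove a weaker bound, Theorem \ref{th:general}.

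The main tool is a one-shot converse to the privacy amplification theorem for coordinate projections. Its first step bounds an average $\chi^2$ divergence. For the uniform distribution on a code, this is a binomial moment of the dual distance distribution, and Ashikhmin and Barg \cite{ab} bounded binomial moments by linear programming. Our Lemma \ref{lem:lp} adapts that line of argument to distributions whose large atoms may have very small total mass. A $\chi^2$ bound does not suffice, since rare events can make $\chi^2$ exponentially larger than the mutual information. The second step shows that averaging over the collections controls such events. The analogous result for the decoding error exponent of the binary symmetric channel is due to Barg and McGregor \cite{bm}. Entropy bounds for $k$-wise independent variables \cite{gp,bp} correspond to the case of zero leakage.

Section \ref{sec2} fixes the model and collects the inequalities we need. Section \ref{sec3} states the one-shot theorems and derives the exponents. Section \ref{sec4} proves the one-shot converse, Section \ref{sec5} gives the examples, and Section \ref{sec6} lists what remains open.

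\section{Preliminary}\label{sec2}
\subsection{Secure multiplex coding with many messages}
The channels $P_{Y|X}$ to Bob and $P_{Z|X}$ to Eve are memoryless, and all alphabets are finite. Logarithms are natural unless a base is shown. We fix an integer $q\ge2$ and put $\theta=1-1/q$.

\begin{definition}
A \emph{code sequence} with common rate $R_0\ge0$ and total rate $R>0$ has, for each length $n$, secret messages $S=(S_1,\ldots,S_T)$ uniform on $\Z_q^T$, with $(T\log q)/n\to R$, and an independent uniform common message $S_0$ whose rate tends to $R_0$. A stochastic encoder maps $(S_0,S)$ to $X^n$. Bob decodes $(S_0,S)$ and Eve decodes $S_0$, with error probability tending to $0$. Put
\begin{equation}
L_k=\binom Tk^{-1}\sum_{|\I|=k}I(S_\I;Z^n).\label{eq:L}
\end{equation}
For $0<r<R$ let $k(r)=\lfloor nr/\log q\rfloor$. The \emph{leakage exponents} $E_-(r)$ and $E_+(r)$ are the lower and upper limits of $-\frac1n\log L_{k(r)}$.
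\end{definition}

Note that $L_k$ is nondecreasing in $k$. Our converses hold for this average, and hence for the worst collection. The direct parts in Section \ref{sec3} hold for the worst collection.

\begin{theorem}\label{th:ck}\cite{ck}
Every code sequence satisfies $H(S|Z^n)\le nK+o(n)$. Here $K$ is the maximum of $\min\{R,I(V;Y|U)-I(V;Z|U)\}$ over the Markov chains $U\to V\to X\to YZ$ with
\[
R_0\le\min[I(U;Y),I(U;Z)],\qquad R_0+R\le I(V;Y|U)+\min[I(U;Y),I(U;Z)].
\]
\end{theorem}

For any Markov chain $U\to V\to X\to YZ$ we put
\[
\psi(\rho)=\log\E\bigl[(P_{Z|V}(Z|V)/P_{Z|U}(Z|U))^\rho\bigr].
\]

\subsection{Symmetric channels}
A channel is \emph{symmetric} \cite{gallager} if its outputs split into classes such that, in the submatrix of each class, the rows are permutations of one another and so are the columns. The class of the output is then independent of the input. The output distribution $Q$ of the uniform input is constant on each class, and the divergence of every row from $Q$ equals the capacity. Consequently, for any input distribution, the mutual information across $n$ uses is $n$ times the capacity minus the divergence of the output distribution from $Q^n$.

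For symmetric channels we take $U$ constant and $V=X$ uniform in $\psi$. We write $C$ for Bob's capacity, $W$ for Eve's channel and $Q$ for its output distribution. The tilted channel
\[
W_\rho(z|x)=W(z|x)^{1+\rho}Q(z)^{-\rho}e^{-\psi(\rho)}
\]
is symmetric with the same classes.

\begin{definition}
Two symmetric channels form a \emph{strongly degraded pair} if $W_\rho$ is a degraded version of Bob's channel for all $0\le\rho\le1$.
\end{definition}

This holds for every symmetric $W$ when Bob's channel is noiseless. It holds for binary symmetric channels with $p_E<1/2$ and $p_B\le p_E^2/(p_E^2+(1-p_E)^2)$, and for binary erasure channels with $p_B\le p_E/(2-p_E)$.

\subsection{Elementary inequalities}
Let $\varphi(x)=x\log x-x+1\ge0$, so that $D(P\|Q)=\E_Q\varphi(P/Q)$. We use
\begin{align}
(x-1)^2&\le\tfrac23(x+2)\varphi(x)&&(x\ge0),\label{eq:phi1}\\
x&\le6\varphi(x)&&(0\le x\le1/2\text{ or }x\ge2).\label{eq:phi2}
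\end{align}
The first is Kemperman's inequality \cite{kemperman}, and it gives $(x-1)^2\le3\varphi(x)$ on $[0,2]$. The second holds at $1/2$ and $2$, and $\varphi(x)/x$ increases as $x$ moves away from $1$.

\begin{proposition}[Kruskal--Katona]\label{prop:kk}
Let $0\le s<m$. Suppose that a family contains a fraction $\alpha$ of the $m$-subsets of an $N$-set, and that a fraction $\alpha'$ of the $(m-s)$-subsets lie in some member. Then $\alpha\le(\alpha')^{1+s/m}$.
\end{proposition}

\noindent\emph{Proof.}
By Lov\'asz's form of the theorem \cite[Ex.~13.31]{lovasz}, a family of $\binom xm$ sets, with real $x\ge m$, covers at least $\binom x{m-s}$ subsets of size $m-s$. The factors of $\alpha=\prod_{i=0}^{m-1}(x-i)/(N-i)$ are nonincreasing, so $\alpha\le(\alpha')^{m/(m-s)}\le(\alpha')^{1+s/m}$. \qed

\subsection{Ranges of rates}
Let $H_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x)$. For $0\le\mu<1$ define
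\[
\xi(\mu)=\theta\bigl(1-\sqrt{1-\mu}\bigr),\qquad g(\mu)=H_q(\xi(\mu))-\mu,\qquad
\lambda(\mu)=\begin{cases}(1-\mu)^2/2&(q=2),\\(1-\mu)/q^2&(q\ge3).\end{cases}
\]
Define $c_2$ by $\xi(c_2)=(q-1)q^{-2/\theta}$. Since $g(\mu)/\mu\to\infty$ as $\mu\to0$, we can fix $c_1\in(0,c_2]$ with
\begin{equation}
\mu\log_q(1/\lambda(\mu))<g(\mu)\qquad(0<\mu\le c_1).\label{eq:c1}
\end{equation}
The lengths of our two ranges are governed by
\[
\omega_i(t)=(1-t)\max_{0\le\mu\le\min\{t,c_i\}}\frac{g(\mu)}{1-\mu}\qquad(i=1,2).
\]
These functions are continuous and positive on $(0,1)$. We have $\omega_1\le\omega_2$, and $\omega_i(t)\ge g(t)$ for $t\le c_i$.

For $q=2$ we have $c_2=15/64$, and we take $c_1=0.03$. Indeed, $g(\mu)/\mu=H_2(\xi)/(4\xi(1-\xi))-1$ is decreasing and exceeds $1.13$ at $0.03$, while $\log_2(1/\lambda)$ is increasing and is below $1.09$ there. Substitution gives $\omega_1(t)>0.035(1-t)$ for $t\ge c_1$, and $\omega_2(t)>0.134(1-t)$ for $t\ge c_2$.

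\section{Leakage exponent of secure multiplex coding}\label{sec3}
\subsection{Privacy amplification for all collections and its converse}
The selection of one bijection in \cite{mh} multiplies the leakage by $2\cdot2^T$, which we cannot afford. The standard martingale method for random permutations \cite{mcdiarmid} reduces the factor to $O(T)$.

\begin{theorem}\label{th:pa}
Let $B$ be uniform on $\Z_q^T$ and let $Z$ be any finite random variable. There is a permutation $f$ of $\Z_q^T$ such that, for all $\I$,
\[
I(f(B)_\I;Z)\le18T(\log q)\,\E\min\{1,q^{|\I|}P_{B|Z}(B|Z)\}.
\]
\end{theorem}

\noindent\emph{Proof.}
Fix $\I$ of size $k$. Let $\ell_z(b)$ equal $P_{B|Z}(b|z)$ if this is at most $q^{-k}$, and $0$ otherwise. Put
\[
\beta_z=1-\sum_b\ell_z(b),\qquad\sigma_b^2=q^k\E\,\ell_Z(b)^2,\qquad\sigma^2=\sum_b\sigma_b^2.
\]
The expectation in the theorem equals $\sigma^2+\E\beta_Z$. Consider the Euclidean norm $\Phi(f)$ given by
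\[
\Phi(f)^2=\E\,\Phi_Z(f)^2,\qquad
\Phi_z(f)^2=q^k\sum_{s\in\Z_q^k}\Bigl(\sum_{b:f(b)_\I=s}\ell_z(b)-q^{-k}(1-\beta_z)\Bigr)^2.
\]
For a uniform permutation $F$ and $b\ne b'$ we have $\Pr[F(b)_\I=F(b')_\I]\le q^{-k}$ \cite{mh}. Expanding the square gives $\E\Phi(F)^2\le\sigma^2$.

Exchanging $f(b)$ and $f(b')$ changes $\Phi$ by at most $(2\sigma_b^2+2\sigma_{b'}^2)^{1/2}$. Reveal the values $F(b)$ in decreasing order of $\sigma_b$. Any two choices of $F(b)$ are coupled by an exchange with a later $b'$. Hence the corresponding difference of the Doob martingale of $\Phi(F)$ lies, given the past, in an interval of length $2\sigma_b$. The Azuma--Hoeffding inequality gives $\Pr[\Phi(F)>\sigma+\sqrt{2T}\sigma]\le e^{-T}$. As $2^Te^{-T}<1$, one $f$ satisfies $\Phi(f)^2\le6T\sigma^2$ for every $\I$.

Given $Z=z$, split the distribution of $f(B)_\I$ into the image of $\ell_z$ and the rest. If $\beta_z\le1/2$, convexity and $D\le\chi^2$ bound its divergence from the uniform distribution by $2\Phi_z(f)^2+\beta_zk\log q$. Otherwise the divergence is at most $2\beta_zk\log q$. Thus $I(f(B)_\I;Z)\le12T\sigma^2+2T(\log q)\E\beta_Z$. \qed

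In Theorem \ref{th:pa}, messages of posterior probability $q^{-k-\Delta}$ contribute $q^{-\Delta}$ times their total probability. The next theorem shows that, for suitable $\Delta$, no encoder avoids this contribution.

\begin{theorem}\label{th:conv}
Let $S$ be uniform on $\Z_q^T$, let $Z$ be any finite random variable, and define $L_k$ by (\ref{eq:L}) with $Z$ in place of $Z^n$. Let $1\le m\le k<T$, $N=T-k+m$, $j=\lfloor N\xi(m/N)\rfloor$ and $\Delta\ge0$. Assume
\begin{equation}
m/N\le c_2,\qquad 4q^{m+\Delta}\le\Omega:=\binom Nj(q-1)^j.\label{eq:adm}
\end{equation}
Put $G=\Pr[P_{S|Z}(S|Z)\ge q^{-k-\Delta}]$ and $\Gamma=300q^6m^2$. Then
\begin{equation}
\min\{q^{-\Delta},\lambda(m/N)^m\}\,G\le\Gamma L_k,\label{eq:conv1}
\end{equation}
and for every $0<\eta<1$,
\begin{equation}
q^{-\Delta}G\le\Gamma\Bigl(\frac{L_k}\eta+\sum_{s=0}^{m-1}q^s\eta^{s/m}L_{k-s}\Bigr).\label{eq:conv2}
\end{equation}
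\end{theorem}

\noindent\emph{Proof.} See Section \ref{sec4}. \qed

\begin{corollary}\label{cor}
Let $R_*,d\ge0$. Suppose that a code sequence satisfies
\begin{equation}
\Pr\bigl[P_{S|Z^n}(S|Z^n)\ge e^{-n(R_*+\epsilon)}\bigr]\ge e^{-n(d+\epsilon)}\label{eq:exposed}
\end{equation}
for every $\epsilon>0$ and all large $n$. Let $0<r<R$ and $r\le R_*$. Then $E_+(r)\le R_*+d-r$ under either of the following conditions.
\begin{itemize}
\item[(i)] $R_*-r<R\,\omega_1(r/R)$.
\item[(ii)] $R_*-r<R\,\omega_2(r/R)$, and $E_-(r')\ge R_*+d-r'$ for all $0<r'<r$.
\end{itemize}
\end{corollary}

\noindent\emph{Proof.}
Let $i=1$ or $2$ according to the case. Put $t=r/R$, $k=k(r)$ and $E=R_*+d-r$. Take $\epsilon$ so small that $\delta=(R_*+\epsilon-r)/R<\omega_i(t)$, and define $\Delta$ by $q^{k+\Delta}=e^{n(R_*+\epsilon)}$. By (\ref{eq:exposed}),
\begin{equation}
q^{-\Delta}G\ge q^{-1}e^{-n(E+2\epsilon)}.\label{eq:lhs}
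\end{equation}
By continuity the set
\[
\mathcal M=\{\mu:0\le\mu<\min\{t,c_i\},\ g(\mu)>\delta(1-\mu)/(1-t)\}
\]
is nonempty. For $\mu\in\mathcal M$ take $m=\lfloor\mu(T-k)/(1-\mu)\rfloor$. Then
\[
m/N\to\mu,\qquad\Delta/N\to\delta(1-\mu)/(1-t),\qquad(\log_q\Omega)/N\to g(\mu)+\mu.
\]
So $1\le m\le k$ and (\ref{eq:adm}) hold for large $n$.

(i) The point $\mu_0=\inf\mathcal M$ is positive and satisfies $g(\mu_0)=\delta(1-\mu_0)/(1-t)$. By (\ref{eq:c1}), a choice of $\mu\in\mathcal M$ close to $\mu_0$ gives $q^{-\Delta}\le\lambda(m/N)^m$ for large $n$. Now (\ref{eq:conv1}) and (\ref{eq:lhs}) give $E_+(r)\le E+2\epsilon$, and we let $\epsilon\to0$.

(ii) Suppose that $L_k\le e^{-n(E+2\gamma)}$ for some $\gamma>0$ and infinitely many $n$. Take $3\epsilon<\min\{\gamma,\gamma^2/r\}$ and $\eta=e^{-n\gamma}$ in (\ref{eq:conv2}). For those $n$, the term $L_k/\eta$ and each term with $q^s\le e^{n\gamma}$ are at most $e^{-n(E+\gamma)}$.

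For the other $s$ we have $s/m\ge\gamma/r$. Apply the hypothesis on $E_-$ to a sufficiently fine finite grid of rates in $(0,r)$, and use the monotonicity of $L$. This gives $q^sL_{k-s}\le e^{-n(E-\epsilon)}$ for all these $s$ when $n$ is large. So each remaining term is at most $e^{-n(E-\epsilon+\gamma^2/r)}$. Since $\Gamma(m+1)$ is polynomial in $n$, this contradicts (\ref{eq:lhs}). \qed

\subsection{General channels with a common message}
\begin{theorem}\label{th:general}
(a) Let $U\to V\to X\to YZ$ and $0<R\le R_p<I(V;Y|U)$. Suppose that $R_0<\min[I(U;Y),I(U;Z)]$ or that there is no common message. Some code sequence satisfies, for all $0<r<R$ simultaneously,
\[
\max_{|\I|\le k(r)}I(S_\I;Z^n,S_0)\le\exp\Bigl(-n\max_{0\le\rho\le1}[\rho(R_p-r)-\psi(\rho)]+O(\log n)\Bigr).
\]
(b) If $0<r<R$ and $0\le K-r<R\,\omega_1(r/R)$, every code sequence with rates $(R_0,R)$ has $E_+(r)\le K-r$.
\end{theorem}

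\noindent\emph{Proof.}
(a) We use the construction of \cite{mh}. Let $T=\lfloor nR/\log q\rfloor$, $T'=\lfloor nR_p/\log q\rfloor$ and $M=q^{T'}$. For each common message draw a word $u^n$ from $P_U^n$, and then $M$ words $v^n$ from $P_{V|U}^n(\cdot|u^n)$, indexed by a uniform $B\in\Z_q^{T'}$. Alice passes $v^n$ through $P_{X|V}^n$. The mean error probability of this superposition ensemble tends to $0$ \cite{km}.

Let $\bar P$ be the distribution of $Z^n$ given $S_0$ and the codebook. Put $\Lambda=P^n_{Z|V}(Z^n|V^n)/P^n_{Z|U}(Z^n|U^n)$, so that $\E\Lambda^\rho=e^{n\psi(\rho)}$. As in \cite{hm}, Jensen's inequality over the codewords not sent gives, for $0<\rho\le1$,
\[
\E D(\bar P\|P^n_{Z|U}(\cdot|U^n))\le\E\log(1+\Lambda/M)\le\rho^{-1}M^{-\rho}e^{n\psi(\rho)}.
\]
The posterior probability of $B$ given $(Z^n,S_0)$ is at most $2\Lambda/M$ unless $\bar P(Z^n)<P^n_{Z|U}(Z^n|U^n)/2$. By (\ref{eq:phi2}), the latter event has probability at most six times the expected divergence above. Hence, for $\rho\in\{1/n,2/n,\ldots,1\}$ and $1\le k\le T$,
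\[
\E\min\{1,q^kP(B|Z^n,S_0)\}\le(6n+2)(q^k/M)^\rho e^{n\psi(\rho)}.
\]
By Markov's inequality, one codebook satisfies these $nT$ bounds up to a factor $4nT$ and has at most four times the mean error probability. Take $f$ from Theorem \ref{th:pa} for $B$ and $(Z^n,S_0)$. Alice pads $S$ with $T'-T$ uniform symbols and applies $f^{-1}$ to obtain $B$. Restricting $\rho$ to the grid costs $O(1/n)$ in the exponent.

(b) Apply Markov's inequality to $-\log P_{S|Z^n}(S|Z^n)$, whose mean is bounded by Theorem \ref{th:ck}. This gives (\ref{eq:exposed}) with $R_*=K$ and $d=0$, and Corollary \ref{cor}(i) applies. \qed

\subsection{Optimal exponent for strongly degraded pairs}
\begin{theorem}\label{th:main}
Consider a strongly degraded pair of symmetric channels, with no common message and $0<R\le C$. Let $0<r<R$.
\begin{itemize}
\item[(a)] One code sequence has $E_-(r)\ge\Epa(r)$ for all $r$, even if the average in (\ref{eq:L}) is replaced by the maximum.
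\item[(b)] If $\Rcr-r<R\,\omega_1(r/R)$, every code sequence has $E_+(r)\le\Epa(r)$.
\item[(c)] If $\Rcr-r<R\,\omega_2(r/R)$, every code sequence with $E_-(r')\ge\Epa(r')$ for all $0<r'<r$ has $E_+(r)\le\Epa(r)$.
\end{itemize}
\end{theorem}

\noindent\emph{Proof.}
For (a), apply Theorem \ref{th:general}(a) with total rate $\min\{R,R_p\}$, and let $R_p$ increase to $C$ sufficiently slowly with $n$.

For (b) and (c), fix $\rho\in[0,1]$. We first show by a change of measure that every code sequence satisfies (\ref{eq:exposed}) with
\begin{equation}
R_*=C-\psi'(\rho),\qquad d=\rho\psi'(\rho)-\psi(\rho).\label{eq:tilt}
\end{equation}
Let $Q_\rho$ be the output distribution of $W_\rho$ for the uniform input, and let $d'=D(Q_\rho\|Q)$. We have $D(W_\rho(\cdot|x)\|W(\cdot|x))=d$ for all $x$, and the capacity of $W_\rho$ is $C_\rho=\psi'(\rho)+d-d'$.

Let $P$ be the distribution of $(S,X^n,Z^n)$, and let $\tilde P$ be its distribution when $W_\rho$ replaces $W$. They have the same support. Under $\tilde P$ we may assume $S\to X^n\to Y^n\to Z^n$. Let $Q_Y$ be Bob's output distribution for the uniform input. Fano's inequality and data processing give, under $\tilde P$,
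\begin{align*}
H(S|Z^n)&\le I(X^n;Y^n)-I(X^n;Z^n)+o(n)\\
&=n(C-C_\rho)-D(P_{Y^n}\|Q_Y^n)+D(\tilde P_{Z^n}\|Q_\rho^n)+o(n)\le n(C-C_\rho)+o(n).
\end{align*}
So $\tilde P(S|Z^n)\ge e^{-n(C-C_\rho+\epsilon)}$ with $\tilde P$-probability bounded away from $0$.

Write $\bar z$ for the sequence of classes of an output sequence $z$. Then
\[
\frac{P(s|z)}{\tilde P(s|z)}=\frac{W^n(z|x)}{W_\rho^n(z|x)}\cdot\frac{\tilde P(x|s,z)}{P(x|s,z)}\cdot\frac{\tilde P(z|\bar z)}{P(z|\bar z)}\cdot\frac{\tilde P(\bar z)}{P(\bar z)}.
\]
With $\tilde P$-probability tending to $1$, the four factors are at least $e^{-n(d+\epsilon)}$, $e^{-n\epsilon}$, $e^{-n\epsilon}$ and $e^{n(d'-\epsilon)}$. For the first we use Chebyshev's inequality given $X^n$. The reciprocals of the middle two have mean $1$. For the last, the classes are i.i.d.\ under both distributions, with divergence $d'$ per letter.

Thus there is an event, of $\tilde P$-probability bounded away from $0$, on which $P(S|Z^n)\ge e^{-n(R_*+5\epsilon)}$ and $P/\tilde P\ge e^{-n(d+\epsilon)}$. As $\epsilon$ is arbitrary, (\ref{eq:exposed}) follows.

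If $r\le\Rcr$, take $\rho=1$. Then $R_*=\Rcr$ and $R_*+d-r'=\Epa(r')$ for all $r'\le r$, so Corollary \ref{cor} proves (b) and (c).

If $r>\Rcr$, the usual argument suffices. Since $P(S_\I|Z^n)\ge P(S|Z^n)$, inequality (\ref{eq:phi2}) gives $6L_k\ge\Pr[P(S|Z^n)\ge2q^{-k}]$. Hence $E_+(r)\le d$ whenever $R_*<r$ in (\ref{eq:tilt}). If $r>C-\psi'(0)$, take $\rho=0$. Otherwise $\psi'$ is nonconstant, and therefore strictly increasing. Letting $\rho$ decrease to the solution of $C-\psi'(\rho)=r$ makes $d$ tend to $\Epa(r)$. \qed

\begin{remark}
When $0<\Rcr<R$, the condition in (b) holds on an interval extending below $\Rcr$. If $t=r/R\le c_1$, it is implied by $\Rcr/R<H_q(\xi(t))$. Since $\xi(t)\ge\theta t/2$, part (b) misses only a fraction $O(1/\log(R/\Rcr))$ of the straight segment as $\Rcr/R\to0$.
\end{remark}

\begin{remark}
Let $q=2$, let Bob's channel be noiseless and binary, and let Eve's erase with probability $p$. Measure rates and exponents in bits, and take $R=1$. The segment is $1-\log_2(2-p)-r$ for $r\le\Rcr=p/(2-p)$. For $p=1/2$ we have $\Rcr=1/3$; part (b) covers $r\ge0.31$ and part (c) covers $r\ge0.235$. For $p=0.02$ we have $\Rcr\approx0.0101$, and part (b) covers $r\ge0.0036$.
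\end{remark}

\section{Projections of a distribution with large atoms}\label{sec4}
In this section we prove Theorem \ref{th:conv}. Let $m$, $N$, $j$ and $\Omega$ be as there, and write $\lambda=\lambda(m/N)$. Let $p$ be a nonnegative measure on $\Z_q^N$ with total mass $|p|$. For a set $J$ of coordinates, let $h_J$ be $q^{|J|}$ times the marginal of $p$ on $J$. Write $\E_i$ for the average over a uniform $J$ of size $i$ and a uniform argument in $\Z_q^J$. Define
\[
\chi(p)=\E_m(h_J-|p|)^2,\qquad D_i(p)=\E_i\varphi(h_J).
\]
When $|p|=1$, the quantity $D_i(p)$ is the average divergence of the marginals from the uniform distribution, and it is nondecreasing in $i$.

Let $\ch_a(x)=\exp(2\pi\sqrt{-1}\,a\cdot x/q)$ and $\hat p(a)=\sum_xp(x)\ch_a(x)$. For $w\ge1$, let $b_w$ be the average of $|\hat p(a)|^2$ over the words $a$ of Hamming weight $w$. Parseval's identity gives
\begin{equation}
\chi(p)=\sum_{w=1}^m\binom mw(q-1)^wb_w.\label{eq:parseval}
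\end{equation}

\begin{lemma}\label{lem:lp}
For every nonnegative measure $p$,
\[
\chi(p)\ge\frac{q^{m-4}}{8m}\sum_{x:\,p(x)\ge2|p|/\Omega}p(x)^2.
\]
\end{lemma}

\noindent\emph{Proof.}
By (\ref{eq:adm}) we have $j\ge1$. Let $A,A'$ be independent uniform words of weight $j$, and define
\[
\langle p,p'\rangle=\E\bigl[\hat p(A-A')\overline{\hat p'(A-A')}\bigr]=\sum_{x,x'}p(x)p'(x')\,|\E\,\ch_A(x-x')|^2.
\]
The kernel is nonnegative and equals $1$ on the diagonal. Separating the event $A=A'$ gives $\langle p,p'\rangle=|p||p'|/\Omega+\langle p,p'\rangle_0$, where $\langle\cdot,\cdot\rangle_0$ is positive semidefinite.

Let $p'$ be the restriction of $p$ to the atoms in the statement, and put $\Theta=\langle p',p'\rangle$. Then
\[
\langle p,p'\rangle\ge\Theta\ge\sum_xp'(x)^2\ge2|p||p'|/\Omega.
\]
So $\langle p,p'\rangle_0\ge\Theta/2$, while $\langle p',p'\rangle_0\le\Theta$. The Cauchy--Schwarz inequality gives $\langle p,p\rangle_0\ge\Theta/4$. Given its weight, $A-A'$ is uniform. Writing $\pi_w$ for the probability that this weight is $w$, we obtain
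\begin{equation}
\sum_{w\ge1}\pi_wb_w=\langle p,p\rangle_0\ge\frac14\sum_xp'(x)^2.\label{eq:pi}
\end{equation}

It remains to compare $\pi_w$ with the coefficients in (\ref{eq:parseval}). Put $\zeta=j/N$ and $\nu=(2-\zeta/\theta)/\theta$. As $\zeta\le(q-1)q^{-2/\theta}\le\theta/q$, we have $2\le\nu\le2/\theta$. The map $\zeta\mapsto\nu\zeta=1-(1-\zeta/\theta)^2$ is the inverse of $\xi$ and has slope at most $4$. Hence $m-4\le\nu j\le m$. In particular $2j\le m$, so $\pi_w=0$ for $w>m$.

The overlap $O$ of the supports of $A$ and $A'$ is hypergeometric. Hoeffding's comparison with sampling with replacement \cite[Theorem~4]{hoeffding} gives $\E c^O\le(1-\zeta+\zeta c)^j$ for $c>0$. In each common coordinate the two symbols agree, independently, with probability $1/(q-1)$. Therefore, for $y>0$ and $u=\theta(y-1)$,
\[
\sum_w\pi_wy^w\le\Bigl((1-\zeta)y^2+\zeta\frac{(q-2)y+1}{q-1}\Bigr)^j=\Bigl(1+\nu u+\frac{1-\zeta}{\theta^2}u^2\Bigr)^j.
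\]
The last quadratic is at most $(1+u)^\nu$ for all $u\ge-\theta$. Indeed,
\[
\frac{(1+u)^\nu-1-\nu u}{u^2}=\nu(\nu-1)\int_0^1(1-v)(1+vu)^{\nu-2}dv
\]
is nondecreasing in $u$, so it suffices to check $u=-\theta$. There the claim reads $\zeta/(q-1)\le q^{-\nu}$, which holds.

Since $1+u=(1+(q-1)y)/q\ge1/q$, we conclude that
\[
\sum_w\pi_wy^w\le(1+u)^{\nu j}\le q^{4-m}(1+(q-1)y)^m.
\]
For a given $w\le m$, choose $y$ so that the term of degree $w$ is largest in the binomial expansion. This gives $\pi_w\le2mq^{4-m}\binom mw(q-1)^w$. Now combine (\ref{eq:parseval}) and (\ref{eq:pi}). \qed

The next two lemmas pass from $\chi$ to the divergence.

\begin{lemma}\label{lem:single}
If $|p|=1$, then $\min\{\chi(p),\lambda^m\}\le15q^2mD_m(p)$.
\end{lemma}

\noindent\emph{Proof.}
Write $\chi=\chi(p)$ and $D=D_m(p)$.

\emph{Case $q\ge3$.} We may assume $3D\le\lambda^m$. Regard a pair $(J,y)$, with $|J|=i$ and $y\in\Z_q^J$, as an $i$-subset of $\{1,\ldots,N\}\times\Z_q$. These pairs form a fraction $\tau_i=\prod_{l=0}^{i-1}q(N-l)/(qN-l)$ of all $i$-subsets.

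For $0\le s<m$, let $\alpha_s$ be the fraction of pairs of size $m$ with $h_J(y)\ge2q^s$. Deleting any $s$ coordinates from such a pair leaves a pair with $h\ge2$. By (\ref{eq:phi2}), at most a fraction $3D$ of the pairs of size $m-s$ have $h\ge2$. Proposition \ref{prop:kk} therefore gives
\[
\tau_m\alpha_s\le\tau_{m-s}(3D)^{1+s/m}\le3D\,\tau_{m-s}\lambda^s.
\]
As $\tau_m\ge(1-m/N)^s\tau_{m-s}$, we get $\alpha_s\le3Dq^{-2s}$. By (\ref{eq:phi1}) and $h_J\le q^m$,
\[
\chi\le3D+\sum_{s=0}^{m-1}(2q^{s+1})^2\alpha_s\le15q^2mD.
\]

\emph{Case $q=2$.} We may assume $\chi>0$. Identify words with sets. Let $\hat p_0$ equal $\hat p$ except that $\hat p_0(\emptyset)=0$, and put $b_0=0$. The average of $(h_J-1)^3$ over its argument is
\[
\sum\hat p_0(A_1\cup A_2)\,\hat p_0(A_2\cup A_3)\,\hat p_0(A_1\cup A_3),
\]
summed over the ordered triples of disjoint subsets of $J$. Fix their sizes $a_1,a_2,a_3$. After averaging over $J$, the triple is distributed as three independent uniform sets of these sizes, conditioned to be disjoint. The condition has probability at least $(1-m/N)^m$.

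For independent $A_1,A_2,A_3$, two applications of the Cauchy--Schwarz inequality give
\[
\E|g_1(A_1,A_2)g_2(A_2,A_3)g_3(A_1,A_3)|\le\|g_1\|_2\|g_2\|_2\|g_3\|_2.
\]
Let each $g_i$ be $\hat p_0$ of the union when its arguments are disjoint, and $0$ otherwise. Then each term of the sum has average at most
\[
(1-m/N)^{-m}\sqrt{b_{a_1+a_2}b_{a_2+a_3}b_{a_1+a_3}}.
\]
The sum of these square roots over all triples is the third moment of the function $v=\sum_{a\subseteq\{1,\ldots,m\}}\sqrt{b_{|a|}}\,\ch_a$ on $\Z_2^m$. By (\ref{eq:parseval}), $\E v^2=\chi$ and $|v|\le2^{m/2}\sqrt\chi$. Hence $\E_m(h_J-1)^3\le\lambda^{-m/2}\chi^{3/2}$. By (\ref{eq:phi1}) and the Cauchy--Schwarz inequality,
\[
\chi^2\le D\cdot\E_m\bigl[\tfrac23(h_J+2)(h_J-1)^2\bigr]\le D\chi\Bigl(2+\tfrac23\sqrt{\chi/\lambda^m}\Bigr).
\]
This implies $D\ge\frac38\min\{\chi,\lambda^m\}$. \qed

\begin{lemma}\label{lem:exp}
Let $|p|=1$ and $0<\eta<1$. There is a restriction $\tilde p$ of $p$ to a subset of $\Z_q^N$ such that
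\[
1-|\tilde p|\le\frac{6mD_m(p)}\eta,\qquad
\chi(\tilde p)\le\frac{33mD_m(p)}\eta+12q\sum_{s=0}^{m-1}q^s\eta^{s/m}D_{m-s}(p).
\]
\end{lemma}

\noindent\emph{Proof.}
Let $u_i(x)$ be the fraction of $i$-sets $J$ with $h_J(x_J)\ge2$. By (\ref{eq:phi2}), $\sum_xp(x)u_i(x)\le6D_i(p)$. Keep those $x$ for which $u_i(x)\le\eta$ for all $1\le i\le m$. Markov's inequality gives the first claim.

Define $\tilde h_J\le h_J$ from $\tilde p$. We have $\chi(\tilde p)\le\E_m(\tilde h_J-1)^2$. Where $h_J<2$,
\[
(\tilde h_J-1)^2\le2(h_J-1)^2+2(h_J-\tilde h_J)^2\le6\varphi(h_J)+4(h_J-\tilde h_J).
\]
Where $h_J\ge2$, we have $(\tilde h_J-1)^2\le1+\tilde h_Jh_J\le3\varphi(h_J)+\tilde h_Jh_J$. Therefore
\[
\chi(\tilde p)\le9D_m(p)+4(1-|\tilde p|)+\sum_x\tilde p(x)\sum_{s=0}^{m-1}2q^{s+1}\Pr_{|J|=m}[h_J(x_J)\ge2q^s].
\]
For a fixed $x$ that was kept, Proposition \ref{prop:kk} bounds the last probability by $u_{m-s}(x)^{1+s/m}\le\eta^{s/m}u_{m-s}(x)$. Summing over $x$ gives the second claim. \qed

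\medskip
\noindent\emph{Proof of Theorem \ref{th:conv}.}
Choose a uniform set $J'$ of $k-m$ indices, independently of $(S,Z)$. Let $S'$ consist of the other $N$ messages, and let $p$ be the random conditional distribution of $S'$ given $(Z,J',S_{J'})$. Since the messages are independent and uniform, the chain rule gives
\begin{equation}
\E D_{m-s}(p)=L_{k-s}-L_{k-m}\le L_{k-s}\qquad(0\le s<m).\label{eq:chain}
\end{equation}
Let $\beta$ be the total $p$-mass of the atoms of size at least $q^{-m-\Delta}/2$. We have $p(S')=P(S|Z)/P(S_{J'}|Z)$. By (\ref{eq:phi2}), the denominator is at least $2q^{m-k}$ with probability at most $6L_{k-m}$. Hence
\begin{equation}
G\le\E\beta+6L_k.\label{eq:beta}
\end{equation}

By (\ref{eq:adm}), the atoms counted by $\beta$ have size at least $2/\Omega$. Lemma \ref{lem:lp} gives $q^{-\Delta}\beta\le16q^4m\chi(p)$, and Lemma \ref{lem:single} then gives
\[
\min\{q^{-\Delta},\lambda^m\}\,\beta\le240q^6m^2D_m(p).
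\]
Taking expectations and using (\ref{eq:chain}) and (\ref{eq:beta}) proves (\ref{eq:conv1}).

Next apply Lemma \ref{lem:lp} to the measure $\tilde p$ of Lemma \ref{lem:exp}. It retains mass at least $\beta-(1-|\tilde p|)$ on the same atoms, so
\[
q^{-\Delta}\beta\le1-|\tilde p|+16q^4m\chi(\tilde p).
\]
Together with Lemma \ref{lem:exp}, (\ref{eq:chain}) and (\ref{eq:beta}), this yields
\[
q^{-\Delta}G\le540q^4m^2L_k/\eta+192q^5m\sum_{s=0}^{m-1}q^s\eta^{s/m}L_{k-s},
\]
which implies (\ref{eq:conv2}). \qed

\section{Codes that exceed the exponent}\label{sec5}
Let $q$ be a prime power, and identify the message alphabet with $\mathbf F_q$. Let the input alphabet be $\mathbf F_q^{u+v}$ with $u,v\ge1$. Bob sees the whole input and Eve sees its first $u$ coordinates. This is a strongly degraded pair. With $R=C=(u+v)\log q$ and $\kappa=v/(u+v)$, we have $\Rcr=\kappa R$ and $\Epa(r)=\max\{0,\kappa R-r\}$.

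Put $T=(u+v)n$. For any subspace $\mathcal D\subseteq\mathbf F_q^T$ of dimension $un$, there is a linear bijective encoder under which Eve learns exactly the values $a\cdot S$ for $a\in\mathcal D$. Then $I(S_\I;Z^n)=\log|\mathcal D_\I|$, where $\mathcal D_\I$ is the set of words of $\mathcal D$ supported in $\I$.

First group $S$ into $u+v$ long messages over $\mathbf F_{q^n}$. For large $n$, let $\mathcal D$ be a Reed--Solomon code over this field with minimum distance $v+1$, as in ramp secret sharing \cite{yamamoto}. Every collection of long messages with rate at most $\Rcr$ leaks nothing. So the converse is false for a bounded number of messages. For short messages, the Gilbert--Varshamov argument shows that it is false at low rates.

\begin{proposition}\label{prop:gv}
For this channel, some linear code sequence has $E_-(r)\ge\Epa(r)$ for all $0<r<R$. With $t=r/R$, the inequality is strict if $H_q(\theta t)<\kappa$. If $t<\theta$ and $H_q(t)<\kappa$, then $L_{k(r)}=0$ for large $n$.
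\end{proposition}

\noindent\emph{Proof.}
A uniform $\mathcal D$ contains a given nonzero word with probability at most $q^{-\kappa T}$. By Markov's inequality, some $\mathcal D$ has at most $2T\binom Tw(q-1)^wq^{-\kappa T}$ words of each weight $w\ge1$. If $\delta<\theta$ and $H_q(\delta)<\kappa$, it thus has no nonzero word of weight at most $\delta T$ when $n$ is large. A word of weight $w$ is supported in a fraction $\binom kw/\binom Tw$ of the $k$-sets. Since $\log|\mathcal D_\I|\le|\mathcal D_\I|-1$,
\[
L_k\le2Tq^{k-\kappa T}\Pr[\mathrm{Bin}(k,\theta)>\delta T].
\]
With $L_k\le T\log q$, this proves the first claim. If $H_q(\theta t)<\kappa$, then $t<\kappa$ by concavity, and we can choose $\delta>\theta t$. The probability is then exponentially small. Under the last hypothesis we can choose $\delta>t$, and the probability is $0$. \qed

\begin{remark}
For $t\le c_2$, the conclusion of Theorem \ref{th:main}(c) for the average leakage thus holds when $\kappa<H_q(\xi(t))$ and fails when $\kappa>H_q(\theta t)$. These are the Elias and Gilbert--Varshamov redundancies for relative distance $\theta t$. The ratio of the two thresholds on $t$ tends to $2$ as $\kappa\to0$.
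\end{remark}

\begin{remark}
On this channel Theorem \ref{th:general}(b) is tight with a common message. Let $R_0<u\log q$ and $R=C-R_0$. Send $S_0$ uncoded in some of the symbols that Eve sees, and $B$ in all other symbols. Then $P(B|Z^n)=q^{-vn}$, so Theorem \ref{th:pa} gives $E_-(r)\ge v\log q-r$. Also $K=v\log q$, because this code attains that equivocation and $I(V;Y|U)-I(V;Z|U)\le H(X|Z)\le v\log q$.
\end{remark}

\section{Conclusion}\label{sec6}
With linearly many messages over a fixed alphabet and a strongly degraded pair of symmetric channels, the exponent of \cite{mh} cannot be improved on the range given in Theorem \ref{th:main}(b). When $0<\Rcr<R$, this range includes part of the straight segment, so the restriction $\rho\le1$ in (\ref{eq:epa}) is a limit on all codes there. We have not determined the lowest rate at which the exponent is optimal. For general channels, the two bounds of Theorem \ref{th:general} need not meet.

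\end{document}
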